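\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\sign}{\operatorname{sign}}

\title{The minimax regret of co-adaptation with an unknown learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In co-adaptive learning, a decoder $\A$ turns the signals of an unknown learner $\B$ into outputs without seeing $\B$'s intentions or losses. We assume of $\B$ only that its regret against the two constant signals is at most $R$. For $S$ successive intentions over $T$ rounds, losses of dimension $d$ on a countable space, and a decoder with a reference pair of outputs, we prove that the minimax regret against the best output of every round is
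\[
\min\big\{T,\;\; d^2S^2+dSR,\;\; d^2S^2+(d^2SR^2T)^{1/3}\big\}
\]
up to logarithmic factors. In particular, a decoder that never observes a loss turns \emph{any} two-armed learner with regret $\tilde O(\sqrt T)$ into a linear bandit algorithm with regret $\tilde O(d\sqrt T)$, the optimal rate for algorithms that do observe noisy losses. The main tool is a procedure that reads many loss values from a learner while charging all the errors, in Euclidean norm, to its one regret bound.
\end{abstract}

\section{Introduction}

A person who uses an adaptive interface is one learner working through another. In search, a user $\B$ learns which inputs bring good results while the engine $\A$ changes what those inputs do. In a brain-computer interface, a patient learns to modulate a signal while the decoder changes its meaning. Often $\A$ is not told what $\B$ wants, how well $\B$ is doing, or how $\B$ learns.

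Merel et al.\ \cite{merel} analyzed co-adaptation for a known quadratic loss. Rabadi \cite{rabadi} posed the general problem, with a countable output space, an unknown learner and unobserved intentions, and asked whether co-adaptation can beat a fixed decoder. The sufficient condition given there depends on quantities that $\A$ cannot observe, and it does not come with a decoder. Later guarantees give $\A$ more to work with. Assistive bandits \cite{chan} and principal-agent bandits with learning agents \cite{liu} assume particular forms of learning behavior. In the online assistance games of \cite{assistance}, preferences may change in every round, but the assistant sees the reward and the human runs a prescribed algorithm.

A regret bound alone is much harder to use. A passive observer cannot recover the losses of a no-regret learner \cite{sadek}. An active one faces the problem that each question which $\B$ answers well can earn it \emph{negative} regret, and $\B$ can spend this credit on ignoring later questions. Brown et al.\ \cite{brown} query general no-regret learners in exponential time, and obtain polynomial time under a regret bound on every interval. The closest work is that of Zhang et al.\ \cite{zhang}. They learn the fixed utility vector of any no-regret agent in polynomial time, by adjusting payments with gradient descent until the agent is indifferent. When the utility vector changes, they use contexts on which the agent has separate regret guarantees. We borrow their price adjustment. Applied to one question at a time, its analysis allows the learner to spend its whole regret budget on every question.

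Here we ask: ``How much can a decoder do for a learner about which it knows only a regret bound?'' We answer this up to logarithmic factors in all four parameters $T,S,d,R$. The upper bound comes from an explicit decoder that makes a single regret budget cover all questions at once. The lower bound comes from two ways in which a learner can conceal its intentions.

\subsection{Formalization of the learning problem}

Let $\Y$ be a countable set of outputs. Time is divided into $S$ trials of $n$ rounds, and $T=Sn\ge2$. During each trial $\B$ holds one intention, such as a target or a search need. If $y$ is the intention in round $t$, we write $\ell_t=L_\B(\cdot,y):\Y\to[0,1]$, and we identify the intention with this function. The intentions are arbitrary and fixed in advance. A \emph{lottery} is a finitely supported distribution on $\Y$, and $\ell_t$ extends to lotteries by expectation.

The signal space is $\Z=\{-1,+1\}$. In round $t$, $\A$ selects a map $h_t$ from $\Z$ to lotteries, $\B$ sends a signal $z_t$, and the output $\hat y_t$ is drawn from $h_t(z_t)$. The decoder knows $S$ and $n$, and its only feedback is the signals. The learner may compute $z_t$ from anything except $\A$'s future coin flips. It may use a closed-loop encoder $z_t=g_t(\hat y_{t-1})$ as in \cite{rabadi}, and it may even look at $h_t$.

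We compare the pair with the best output of every round:
\[
\Reg=\sum_{t=1}^T\Big(\ell_t(h_t(z_t))-\inf_{y\in\Y}\ell_t(y)\Big).
\]
The same quantity for the best fixed decoder, operated perfectly, is
\[
\Gap=\inf_{\tilde h}\sum_{t=1}^T\Big(\min_{z}\ell_t(\tilde h(z))-\inf_{y\in\Y}\ell_t(y)\Big).
\]
If $\Reg<\Gap$, then co-adaptation outperforms every fixed decoder with every encoder.

\subsection{Assumptions}\label{sec:assumptions}

The decoder knows the objects $R$, $\phi$, $o_\pm$ and $\gamma$ in the following assumptions.

\begin{enumerate}
\item $\B$ has regret at most $R\ge1$ against the constant signals:
\begin{equation}\label{eq:learner}
\sum_{u\le t}\ell_u(h_u(z_u))-\sum_{u\le t}\ell_u(h_u(z))\le R
\qquad\text{for all }t\le T,\ z\in\Z.
\end{equation}
\item There is a bounded map $\phi:\Y\to\R^d$ such that every $\ell_t$ is an unknown linear function of $\phi$.
\item There are two lotteries $o_+,o_-$ such that $\ell_t(o_+)-\ell_t(o_-)$ does not depend on $t$ and is at least $\gamma>0$.
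\end{enumerate}

Assumption 1 is one guarantee for the whole history. It does not ask $\B$ to restart, or to do well in any given trial. Hedge and Exp3.P satisfy it with probability $1-\delta$ for $R=O(\sqrt{T\log(T/\delta)})$, also when they are fed bounded, conditionally unbiased noisy losses \cite{auer,cbl}. Our upper bound extends to larger signal spaces, since $\A$ can merge the signals into two groups.

Assumption 2 covers all losses on $d$ outputs, and the Hamming loss on $2^{d-1}$ outputs. Assumption 3 provides a unit of measurement. For the normalized Hamming loss, $o_-$ can be a uniformly random string and $o_+$ a refusal to answer, with loss $1$. When $S=1$, it only says that $\A$ knows one option to be worse than another by $\gamma$. Proposition~\ref{prop:reference} shows that it cannot be dropped.

We may suppose that the difference in Assumption 3 is exactly $\gamma$. Otherwise multiply all losses by a constant in $[\gamma,1]$, which preserves the assumptions and changes $\Reg$ by a factor of at most $1/\gamma$.

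\subsection{Preliminaries}

We use three standard tools. Below, $\Pi_I$ is the projection onto a closed interval $I$, and $c,C$ are positive absolute constants that may change between occurrences.

\begin{lemma}[online gradient ascent \cite{zinkevich}]\label{lem:ogd}
If $x_{t+1}=\Pi_I(x_t+\eta u_t)$ with $\eta>0$, then for every $x\in I$,
\[
\sum_{t=1}^k u_t(x-x_t)\le\frac{(x-x_1)^2-(x-x_{k+1})^2}{2\eta}+\frac\eta2\sum_{t=1}^ku_t^2 .
\]
\end{lemma}

\begin{lemma}[Azuma--Hoeffding, maximal form]\label{lem:azuma}
Let $\xi_i\in[-1,1]$ be martingale differences and let $c_i$ be predictable. For $x,v>0$,
\[
\Pr\Big[\exists k:\ \sum_{i\le k}c_i\xi_i\ge x\ \text{ and }\ \sum_{i\le k}c_i^2\le v\Big]\le e^{-x^2/(2v)} .
\]
\end{lemma}

This is Ville's inequality for the supermartingale $\exp\sum_i(\lambda c_i\xi_i-\lambda^2c_i^2/2)$ with $\lambda=x/v$.

\begin{lemma}[volumetric spanners \cite{hazan,bhaskara}]\label{lem:spanner}
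Every nonempty bounded $X\subset\R^d$ contains points $x_1,\dots,x_{2d}$, not necessarily distinct, such that each $x\in X$ equals $\sum_jc_jx_j$ for some $c$ with $\|c\|_2\le2$.
\end{lemma}

\begin{proof}
Work in the span of $X$. Choose the points so that $\Sigma=\sum_jx_jx_j^\top$ has determinant at least half the supremum. Some $j$ has $x_j^\top\Sigma^{-1}x_j\le1/2$. Replacing $x_j$ by $x$ multiplies the determinant by at least $(1+x^\top\Sigma^{-1}x)/2$, so $x^\top\Sigma^{-1}x\le3$. Take $c_j=x_j^\top\Sigma^{-1}x$.
\end{proof}

\section{Minimax analysis of the co-adaptive learning problem}

We now state the main theorem. Put
\[
\Psi=\min\big\{T,\;\; d^2S^2+dSR,\;\; d^2S^2+(d^2SR^2T)^{1/3}\big\}.
\]

\begin{theorem}\label{thm:main}
\textup{(a)} Under Assumptions 2 and 3, for each $\delta\in(0,1/2)$ there is a decoder with the following property. For every learner and all intentions, with probability at least $1-\delta$, either \eqref{eq:learner} fails or
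\[
\Reg\le C_\gamma\,\Psi\log^5(T/\delta),
\]
where $C_\gamma$ depends only on $\gamma$.

\textup{(b)} For all $d\ge2$ and all $S,n,R$, there are $\Y,\phi,o_\pm$ with the following property. For every decoder there are intentions satisfying Assumptions 2 and 3 with $\gamma=1/2$, and a learner satisfying \eqref{eq:learner} on every run, such that
\[
\E[\Reg]\ge c\,\Psi/\log^8T .
\]
\end{theorem}

Section~\ref{sec:reading} develops the main tool, and Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two parts.

\subsection{Reading losses from a learner}\label{sec:reading}

A \emph{query} consists of two outputs $y,y'$ and a positive integer $\tau$. It occupies $J\tau$ consecutive rounds of one trial, with $J$ defined below. Its \emph{value} is $v=\ell(y')-\ell(y)$, where $\ell$ is the loss of that trial. Queries may be chosen adaptively. Between queries, $\A$ maps both signals to the same output. Set
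\[
W=\frac{4R}\gamma,\qquad K=2^{15},\qquad M=\Big\lceil K^2\log\frac2\delta\Big\rceil,\qquad V=2MK^2W^2,
\]
\[
\rho=1+\frac{W^2}{20V},\qquad J=1+\Big\lceil\frac{\log T}{\log\rho}\Big\rceil .
\]
Thus $V=O(\gamma^{-2}R^2\log(2/\delta))$ and $J=O(\log T\log(2/\delta))$. The next theorem does not use Assumption 2.

\begin{theorem}\label{thm:read}
Under Assumption 3, $\A$ can produce an answer $\hat v_j$ to each query $(y_j,y_j',\tau_j)$ so that the following holds. Suppose that $\sum_jJ/\tau_j\le1$ on every run, and let $N$ be the number of queries. With probability at least $1-\delta$, either \eqref{eq:learner} fails, or
\begin{equation}\label{eq:read}
\sum_{j=1}^N\tau_j^2(\hat v_j-v_j)^2\le V
\end{equation}
and
\begin{equation}\label{eq:cost}
\sum_{j=1}^N\ \sum_{t\in\text{query }j}\Big(\ell_t(h_t(z_t))-\max\{\ell_t(y_j),\ell_t(y_j')\}-|v_j|\Big)\le\sqrt{JNV}.
\end{equation}
\end{theorem}

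The point is that the right side of \eqref{eq:read} does not grow with $N$.

\paragraph{The procedure.} The decoder keeps a \emph{bias} $b$, initially $0$, which is carried across all queries and trials. A query $(y,y',\tau)$ starts from $\hat v=0$ and has $J$ \emph{stages} of $\tau$ rounds. Its $k$th stage is as follows.
\begin{enumerate}
\item Set the stake $\alpha=\rho^{k-J}$, the price $p=0$, and $I=\{x:|\alpha\hat v+x|\le\alpha\}$. Draw a fresh uniform sign $s$.
\item In each round, put $\pi=\alpha\hat v+p$. Let $h_t(z)$ be the mixture of $y$, $y'$ and $o_{\sign(sz\pi)}$ with weights
\[
\frac{2-|\pi|+sz\alpha\gamma}4,\qquad\frac{2-|\pi|-sz\alpha\gamma}4,\qquad\frac{|\pi|}2 .
\]
After seeing $z_t$, update
\[
p\leftarrow\Pi_I\Big(\big(1-\tfrac1\tau\big)p+\tfrac W{\tau^2}\,s\,(z_t-b)\Big).
\]
\item Let $\bar p$ be the average of the $\tau$ prices used, and $p_*$ the price after the last update. Set $b\leftarrow\Pi_{[-1/M,1/M]}\big(b+s\tau\bar p/(2W)\big)$. If $k<J$, set $\hat v\leftarrow\hat v+(\bar p+p_*)/(2\alpha)$.
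\end{enumerate}
The answer is the final $\hat v$. Since $I$ is convex, $\hat v$ stays in $[-1,1]$. Hence $0\in I$, $|\pi|\le1$, and the weights are nonnegative.

The random signs turn the estimation errors into a random walk, as in the classical lower bound for prediction with experts \cite{cbl}. The price update keeps $\B$ from earning much credit, so $\B$ must make the prices cancel this walk. The decay of the price charges $\B$ for large prices within a stage, and the bias charges it for prices that add up across stages. The proof shows that $\B$ cannot afford to cancel a walk of large variance.

\begin{proof}[Proof of Theorem~\ref{thm:read}]
\emph{One stage.} Let $f=\alpha(v-\hat v)\in I$, let $p_t$ be the price used in round $t$, and put $a_t=s(f-p_t)$. By the choice of weights,
\[
\ell_t(h_t(z))=(\text{a term independent of }z)-\tfrac\gamma4\,za_t .
\]
Put $a_t=0$ between queries. Then \eqref{eq:learner} says that
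\begin{equation}\label{eq:DG}
\Big|\sum_{u\le t}a_u\Big|\le W+\sum_{u\le t}z_ua_u\qquad\text{for all }t.
\end{equation}
Induction gives $|p|\le2W/\tau$ throughout the stage. Define
\[
F=\tau f,\qquad Q=\tau(\bar p+p_*)/2,\qquad P=s\tau\bar p,\qquad H=\Big(\tau\sum_tp_t^2\Big)^{1/2}.
\]
Then $|Q|\le2W$, $|P|\le H\le2W$, and $\sum_ta_t=sF-P$.

The price update is gradient ascent with step $W/\tau^2$ and gradients $u_t=s(z_t-b)-\tau p_t/W$, where $|u_t|\le4$. Lemma~\ref{lem:ogd} with $x=f$ gives
\begin{align}
\sum_t(z_t-b)a_t&=\sum_tu_t(f-p_t)+\frac\tau W\sum_tp_t(f-p_t)\notag\\
&\le\frac{\tau^2}W\Big(fp_*-\frac{p_*^2}2+f\bar p\Big)-\frac{H^2}W+\frac{8W}\tau\notag\\
&\le\frac{F^2-(F-Q)^2}W-\frac{H^2}{2W}+\frac{8W}\tau.\label{eq:stage}
\end{align}
The last step uses $(\tau^2p_*^2+H^2)/2\ge\tau^2(p_*^2+\bar p^2)/2\ge Q^2$.

\emph{Summing over stages.} Number all the stages of all queries consecutively by $i$. Put
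\[
V_k=\sum_{i\le k}F_i^2,\qquad D_k=\sum_{i\le k}(s_iF_i-P_i),\qquad \Xi_k=\sum_{i\le k}b_is_iF_i .
\]
Within a query, $F_{i+1}=\rho(F_i-Q_i)$. In the first stage of query $j$ we have $|F_i|\le\tau_j/T$, and $\sum_j(\tau_j/T)^2\le1$. Telescoping within each query gives
\begin{equation}\label{eq:telescope}
\sum_{i\le k}\big(F_i^2-(F_i-Q_i)^2\big)\le1+(1-\rho^{-2})V_k\le1+\frac{W^2V_k}{10V}.
\end{equation}
Let $k^*$ be the first stage with $V_k>V$, or the last stage if there is none. The recursion gives $|F_{k^*}|\le2(\sqrt V+2W)\le3\sqrt V$. So $V_{k^*}\le10V$ on every run.

For an interval $U$ of stages write $P(U)=\sum_{i\in U}P_i$. Apply Lemma~\ref{lem:ogd} to the bias, with step $1/(2W)$ and $x=\sign(P(U))/M$:
\begin{equation}\label{eq:bias}
-\sum_{i\in U}b_iP_i\le-\frac{|P(U)|}M+\frac{4W}{M^2}+\sum_{i\in U}\frac{H_i^2}{4W}.
\end{equation}
In stage $i$ we have $\sum_tz_ta_t=\sum_t(z_t-b_i)a_t+b_is_iF_i-b_iP_i$. Insert this in \eqref{eq:DG} and use \eqref{eq:stage}--\eqref{eq:bias}. The terms $8W/\tau$ add up to at most $8W$, because $\sum_jJ/\tau_j\le1$. We find that if \eqref{eq:learner} holds, then for every $k\le k^*$ and every partition of $\{1,\dots,k\}$ into at most $M+1$ intervals $U$,
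\begin{equation}\label{eq:key}
|D_k|+\frac1{4W}\sum_{i\le k}H_i^2+\frac1M\sum_U|P(U)|\le12W+\Xi_k .
\end{equation}

\emph{Two likely events.} The numbers $b_i$ and $F_i$, and the event $\{i\le k^*\}$, are determined before $s_i$ is drawn. Also $\sum_{i\le k^*}b_i^2F_i^2\le10V/M^2\le20W^2/\log(2/\delta)$. By Lemma~\ref{lem:azuma}, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:event1}
\Xi_k\le7W\qquad\text{for all }k\le k^*.
\end{equation}

Next let $x=KW$. For $i\le k^*$ let $\tilde F_i=\Pi_{[-x,x]}(F_i)$. For $i>k^*$ let $\tilde F_i=x$ and use fresh signs $s_i$. Cut the positive integers into consecutive blocks, ending each block as soon as its sum of $\tilde F_i^2$ reaches $x^2$. Each such sum lies in $[x^2,2x^2]$. Let $X_r$ be the sum of $s_i\tilde F_i$ over block $r$.

Conditionally on the history before block $r$, we have $\E X_r^2\ge x^2$. Lemma~\ref{lem:azuma} gives $\Pr[|X_r|\ge u]\le2e^{-u^2/(4x^2)}$, and hence $\E X_r^4\le64x^4$. By the Paley--Zygmund inequality, $|X_r|\ge x/2$ with conditional probability at least $1/128$. A Chernoff bound shows that with probability at least $1-e^{-M/1024}\ge1-\delta/2$,
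\begin{equation}\label{eq:event2}
\sum_{r=1}^M|X_r|\ge\frac M{256}\cdot\frac x2=64MW .
\end{equation}

\emph{Conclusion.} Suppose that \eqref{eq:learner}, \eqref{eq:event1} and \eqref{eq:event2} hold. The right side of \eqref{eq:key} is then at most $19W$. So for $i\le k^*$ we have $|F_i|\le|D_i|+|D_{i-1}|+|P_i|\le40W$, and $\tilde F_i=F_i$. If $V_{k^*}>V=2Mx^2$, the first $M$ blocks $U_1,\dots,U_M$ lie in $\{1,\dots,k^*\}$. Each $X_r$ equals $P(U_r)$ plus the increment of $D$ over $U_r$. Then \eqref{eq:key} gives
\[
\sum_{r=1}^M|X_r|\le19MW+38MW<64MW,
\]
contradicting \eqref{eq:event2}. Hence $k^*$ is the last stage, $\sum_iF_i^2\le V$, and $\sum_iH_i^2\le76W^2\le V$.

In the last stage of query $j$ we have $F_i=\tau_j(v_j-\hat v_j)$, which proves \eqref{eq:read}. In any round of that query the loss is at most $\max\{\ell_t(y_j),\ell_t(y'_j)\}+|\pi|/2$. Since $\pi=\alpha v_j-f+p_t$, the sum of $|\pi|$ over stage $i$ is at most $\tau_j|v_j|+|F_i|+H_i$. Cauchy--Schwarz over the $JN$ stages gives \eqref{eq:cost}.
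\end{proof}

\subsection{The upper bound}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We run phased elimination \cite{lattimore} on the answers. Let
\[
\tau=\Big\lceil\max\Big\{4dSJ,\ \min\big\{33\sqrt V,\ (Vn/(dS))^{1/3}\big\}\Big\}\Big\rceil .
\]
Each trial begins with $\Y_0=\Y$. In phase $k=0,1,\dots$, pick $y_0\in\Y_k$. Apply Lemma~\ref{lem:spanner} to $\{\phi(y)-\phi(y_0):y\in\Y_k\}$, obtaining outputs $y_1,\dots,y_{2d}\in\Y_k$ and coefficients $c_j(y)$. Make the $2d$ queries $(y_0,y_j,2^k\tau)$, and set
\[
\hat\ell(y)=\sum_jc_j(y)\hat v_j,\qquad
\Y_{k+1}=\Big\{y\in\Y_k:\hat\ell(y)\le\inf_{\Y_k}\hat\ell+2^{-k-2}\Big\}.
\]
If phase $k$ would not fit in the rest of the trial, output a fixed element of $\Y_k$ until the trial ends. Over all trials, $N\le2dS\log_2T$ and $\sum_jJ/\tau_j\le4dSJ/\tau\le1$. So we may assume \eqref{eq:read} and \eqref{eq:cost}.

Call a trial \emph{good} if its queries contribute at most $\tau^2/1024$ to \eqref{eq:read}. At most $\lfloor1024V/\tau^2\rfloor$ trials are not good. In phase $k$ of a good trial the errors have Euclidean norm at most $2^{-k-5}$. Thus $\hat\ell$ is within $2^{-k-4}$ of $\ell-\ell(y_0)$ on $\Y_k$. It follows that every $y\in\Y_k$ with $\ell(y)\le\inf_{\Y_k}\ell+2^{-k-3}$ survives, and that every survivor has $\ell(y)\le\inf_{\Y_k}\ell+2^{-k-1}$. By induction, $\inf_{\Y_k}\ell=\inf_\Y\ell$, and all outputs in $\Y_k$ are within $2^{-k}$ of this value.

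In particular, $|v_j|\le2^{-k}$ in phase $k$. Apart from the right side of \eqref{eq:cost}, each phase of a good trial therefore costs at most $2\cdot2^{-k}\cdot2dJ2^k\tau=4dJ\tau$. So does its final stretch. Any other trial costs at most $2n$. Hence
\[
\Reg\le8dSJ\tau\log_2T+2n\Big\lfloor\frac{1024V}{\tau^2}\Big\rfloor+\sqrt{2dSJV\log_2T}.
\]
The middle term vanishes if $\tau\ge33\sqrt V$. Otherwise $\tau^3\ge Vn/(dS)$, and the term is at most $2048\,dS\tau$. Moreover,
\[
dS\tau\le5d^2S^2J+\min\big\{33\,dS\sqrt V,\ (d^2SVT)^{1/3}\big\}.
\]
The last term is $\sqrt{dS}\,R$ times logarithmic factors. If $\sqrt{dS}\,R\le T$, then $\sqrt{dS}\,R$ is at most both $dSR$ and $(d^2SR^2T)^{1/3}$. If not, then $\Psi=T$. Substituting $J$ and $V$, and using $\Reg\le T$, completes the proof.
\end{proof}

\subsection{The lower bound}\label{sec:lower}

Call a signal \emph{truthful} if it minimizes $\ell_t(h_t(\cdot))$, with ties going to $+1$. A truthful signal never increases the left side of \eqref{eq:learner}. We will describe \emph{plans} that satisfy \eqref{eq:learner} with high probability. The actual learner follows the plan until this would violate \eqref{eq:learner}, and is truthful from then on. It always satisfies \eqref{eq:learner}, and it agrees with the plan whenever the plan does.

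We draw the intentions at random, and averaging then gives a fixed sequence. Neither their distribution nor the plans depend on $\A$. So we can condition on $\A$'s coins and treat $\A$ as deterministic.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $m=d-1$. We use two output spaces. Let $\Val$ be the larger of their minimax expected regrets.

\medskip\noindent\emph{Step 1: a learner that starts late.}
Let $\Y=\{0,1,\dots,m,\bot\}$. Put $\ell^0(0)=1/4$, $\ell^0(\bot)=3/4$, and $\ell^0(i)=1/2$ for $1\le i\le m$. We use the losses $\ell^0$ and $\ell^0\pm\frac12\mathbf 1_i$, where $\mathbf 1_i$ is the indicator of output $i$. Assumptions 2 and 3 hold with $\phi=(\ell^0,\mathbf 1_1,\dots,\mathbf 1_m)$, $o_+=\bot$ and $o_-=0$.

Let all trials have loss $\ell^0\pm\frac12\mathbf 1_1$, with one uniform sign. Let $\B$ send $+1$ for the first $\lfloor R\rfloor$ rounds and be truthful afterwards. Every output has expected loss at least $1/4$, while the expected minimum is $1/8$. Hence
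\begin{equation}\label{eq:lb1}
\Val\ge\tfrac18\min\{T,\lfloor R\rfloor\}\ge\tfrac18 .
\end{equation}

\medskip\noindent\emph{Step 2: a learner that hides rare intentions.}
Keep the same space. Fix $\beta\in[1/(2S),1/2]$, and put $\kappa=C\log T$ and $w=R/(\kappa\sqrt{2\beta S})$, with $C$ large. Each trial is independently \emph{rare} with probability $\beta$. A rare trial $e$ has loss $\ell^0+\frac12s_e\mathbf 1_{I_e}$, with independent uniform $s_e\in\{\pm1\}$ and $I_e\in\{1,\dots,m\}$. Other trials have loss $\ell^0$.

To \emph{pretend} is to send the signal that is truthful for $\ell^0$. In a pretended round put
\[
r_t=\ell^0(h_t(z_t))-\tfrac14,\qquad c_t=\ell^0(h_t(-z_t))-\ell^0(h_t(z_t))\in[0,\tfrac12].
\]
Let $x_t\in\R^m$ be the restriction of $h_t(z_t)-h_t(-z_t)$ to $\{1,\dots,m\}$. A lottery $h$ puts mass at most $4(\ell^0(h)-1/4)$ on this set, so $\|x_t\|_1\le8r_t+4c_t$. Split $x_t$ proportionally as $x_t'+x_t''$, with $\|x_t'\|_1\le8r_t$ and $\|x_t''\|_1\le4c_t$.

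Let $\Gamma^z_t$ be $R/2$ plus the sum of $c_u$ over pretended rounds $u\le t$ with $z_u=z$. The \emph{score} of an index $i$ is
\[
\sum_u\Big(\frac{|x_u'(i)|}w+\frac{\kappa\,|x''_u(i)|}{\Gamma_u^{z_u}}\Big),
\]
summed over the pretended rounds of the current trial. The plan pretends throughout each trial that is not rare. In a rare trial it pretends as long as this keeps the score of $I_e$ at most $1$, and is truthful for the rest of the trial.

We first check \eqref{eq:learner}. Fix $z$. Let $X_e'$ and $X_e''$ be the sums of $x'_u(I_e)$ and $x_u''(I_e)$ over the pretended rounds of trial $e$ with $z_u=z$, or $0$ if the trial is not rare. The regret at time $t$ against the constant $-z$ is at most
\begin{equation}\label{eq:account}
\frac R2-\Gamma_t^z+\frac12\sum_es_eX_e'+\frac12\sum_es_eX_e'',
\end{equation}
where the sums stop at round $t$. Given the earlier trials, $s_e$ is independent of $(X_e',X_e'')$.

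We have $|X_e'|\le w$, and $X_e'\ne0$ with conditional probability at most $\beta$. Put $\lambda=\kappa/R\le1/w$. The conditional expectation of $e^{\lambda s_eX_e'}$ is at most $1+\beta\lambda^2w^2\le e^{1/(2S)}$. By Ville's inequality, except with probability $e^{3/2-\kappa}$, all partial sums over completed trials are at most $(\kappa-1)/\lambda$. The current trial adds at most $1/\lambda$. So the first sum in \eqref{eq:account} is at most $R$.

Let $\Gamma_{(e)}$ be the value of $\Gamma^z$ after trial $e$. Then $|X_e''|$ is at most both $\Gamma_{(e)}/\kappa$ and $4(\Gamma_{(e)}-\Gamma_{(e-1)})$. Therefore $\sum_{e\le k}(X_e'')^2\le4\Gamma_{(k)}^2/\kappa$. Apply Lemma~\ref{lem:azuma} with $x=2^{j-1}$ and $v=4^{j+1}/\kappa$, for each of the $O(\log T)$ intervals $(2^{j-1},2^j]$ that $\Gamma^z$ can visit. Except with probability $O(e^{-\kappa/32}\log T)$, we get $\sum_{e\le k}s_eX''_e\le\Gamma_{(k)}$ for all $k$. With the current trial, the second sum in \eqref{eq:account} is at most $2\Gamma_t^z$. So \eqref{eq:account} is at most $R$, and the plan satisfies \eqref{eq:learner} with probability at least $1-1/T$.

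Now let $\bar r$ be the expectation of $\Reg$ under the plan. Given the earlier trials, consider the run that trial $e$ would have if it were not rare. In that run, let $A_e=\sum_tr_t$, and let $B_e$ be the increase of $\log\Gamma^{+1}+\log\Gamma^{-1}$. This run occurs with conditional probability at least $1/2$, so
\[
\sum_e\E A_e\le2\bar r,\qquad\sum_e\E B_e\le4\log(1+T).
\]
Since $c_u/\Gamma^{z_u}_u\le\log(\Gamma^{z_u}_u/\Gamma^{z_u}_{u-1})$, the final scores in this run add up to at most $8A_e/w+4\kappa B_e$. This bounds the number of indices with score above $1$.

Suppose that trial $e$ is rare, $s_e=-1$, and $I_e$ is not one of those indices. Then the same run takes place. The best loss is now $0$, and round $t$ has loss at least $\frac14(1-h_t(z_t)(I_e))$. Averaging over $I_e$ and summing over trials gives
\[
\bar r\ge\frac\beta2\Big[\frac T4-\frac n{4m}\Big(\frac{16\bar r}w+16\kappa\log(1+T)\Big)-2\bar r\Big].
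\]
Suppose that $mS\ge64\kappa\log(1+T)$. Either $\bar r\ge mSw/64$, or the bracket is at least $T/8-2\bar r$, which gives $\bar r\ge\beta T/24$. Thus
\[
\bar r\ge\frac c\kappa\min\big\{mR\sqrt{S/\beta},\ \beta T\big\}.
\]
Choose $\beta$ as the point of $[1/(2S),1/2]$ nearest to $(m\sqrt S\,R/T)^{2/3}$. Since $\Val\ge\bar r-1$ and $\Val\ge1/8$, we obtain
\begin{equation}\label{eq:lb2}
\Val\ge\frac c{\log^2T}\min\big\{T,\ mSR,\ (m^2SR^2T)^{1/3}\big\}.
\end{equation}
If $mS<64\kappa\log(1+T)$, then \eqref{eq:lb2} already follows from \eqref{eq:lb1}.

\medskip\noindent\emph{Step 3: a learner that gives only hints.}
This learner resembles the insider of Kyle \cite{kyle}. It uses a little of its knowledge in each round, and the profit pays for its mistakes.

Let $\Y=\{\pm1\}^m\cup\{\bot\}$ and $\Lambda=C\sqrt{\log T}$, with $C$ large. In trial $e$, let
\[
\ell(\bot)=1,\qquad\ell(y)=\frac12-\frac{\langle\theta_e,y\rangle}{2m\Lambda},
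\]
where the $\theta_e$ are independent standard Gaussian vectors. Take $\phi(y)=(1/2,y)$, $\phi(\bot)=(1,0)$, $o_+=\bot$, and $o_-$ uniform on $\{\pm1\}^m$. By Gaussian concentration, with probability at least $0.995$ we have $\|\theta_e\|_1\le m\Lambda$ for all $e$, so that all losses lie in $[0,1]$. We analyze the plan without this restriction. When the restriction fails, the actual instance uses arbitrary admissible intentions and a truthful learner.

Put $n_0=\min\{n,\lfloor c_0m^2S/\log^4T\rfloor\}$ for a small constant $c_0$, and suppose that $n_0\ge1$. Set
\[
T_0=Sn_0,\qquad\eta=T_0^{-1/4},\qquad\varepsilon=\frac{\eta^2}{2\Lambda^2},\qquad\omega_j=\varepsilon(1+\varepsilon)^j .
\]
The first $n_0$ rounds of each trial are \emph{hidden}. After them the plan looks at $\theta_e$ and is truthful until the trial ends. In hidden rounds it consults $\theta_e$ only through linear measurements. Every $h_t$ is a function of what the plan has seen so far, so the posterior of $\theta_e$ is Gaussian, with covariance $\Sigma\preceq I$.

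If an affine function $\langle u,\theta_e\rangle+\text{const}$ has posterior variance $\sigma^2>0$, a \emph{weak} measurement observes it with independent Gaussian noise of variance $\sigma^2(\eta^{-2}-1)$. This moves its posterior mean by an $N(0,\eta^2\sigma^2)$ variable, and lowers $\operatorname{tr}\Sigma$ by $\eta^2u^\top\Sigma^2u/u^\top\Sigma u\le\eta^2$. An \emph{exact} measurement lowers $\operatorname{tr}\Sigma$ by at most $1$.

Let $a_t=\ell_t(h_t(-1))-\ell_t(h_t(+1))$, and write $\mu$ and $\sigma\le1$ for its current posterior mean and standard deviation. For each $z$, the hidden rounds with signal $z$ are grouped, across trials, into consecutive batches $j=0,1,\dots$. A hidden round proceeds as follows.
\begin{enumerate}
\item Measure $a_t$ weakly until $|\mu|\ge\eta\sigma$.
\item If $\sigma>\omega_j$, where $j$ is the open batch for $\sign\mu$, measure $a_t$ exactly.
\item Let $\mu_t,\sigma_t$ be the current values. Send $z_t=\sign\mu_t$, and add $t$ to the open batch $j$ for $z_t$.
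\item If $\omega_j<T$ and the sum of $|\mu_u|$ over this batch is at least $\eta\omega_j$, close the batch and measure its sum of $a_u$ exactly.
\end{enumerate}
Every batch $j$ has $\sum_u\sigma_u\le2\omega_j$. This is clear if $\omega_j\ge T$. Otherwise its last round contributes at most $\omega_j$, and its earlier rounds at most $\sum_u|\mu_u|/\eta<\omega_j$.

We check \eqref{eq:learner}. Fix $z$ and $t$, and let $Z_j$ be the sum of $z(a_u-\mu_u)$ over the rounds $u\le t$ of batch $j$ for $z$. Write $Z_j=2\omega_j\sum_uw_u\xi_u$, where $w_u=\sigma_u/(2\omega_j)$ for these rounds and $w_u=0$ for all others. When $z_u$ is sent, $w_u$ is known and $\xi_u$ is conditionally standard normal. Since $\sum_uw_u\le1$, convexity gives
\[
e^{\lambda Z_j}\le1+\sum_uw_u\big(e^{2\lambda\omega_j\xi_u}-1\big).
\]
So $e^{\lambda Z_j}$ has expectation at most $e^{2\lambda^2\omega_j^2}$, conditionally on what is known when batch $j$ opens. If the batch closes by round $t$, then $Z_j$ becomes known at that moment. If it does not, all later $Z_{j'}$ vanish. The bounds therefore multiply, and $\sum_{j\le k}Z_j$ is sub-Gaussian with variance proxy $4\sum_{j\le k}\omega_j^2\le8\omega_k^2/\varepsilon$. By a union bound, with probability at least $0.995$,
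\[
\sum_{j\le k}Z_j\ge-\Lambda\omega_k\sqrt{2/\varepsilon}=-\eta\omega_k/\varepsilon
\qquad\text{for both $z$ and all }t,k\le T.
\]
If batch $k$ is open after round $t$, the closed batches have $\sum_u|\mu_u|\ge\eta\sum_{j<k}\omega_j=\eta\omega_k/\varepsilon-\eta$. The regret against the constant $-z$ is then at most $\eta\le R$. So, outside an event $\mathcal E$ of probability at most $0.01$, the losses are admissible and the plan satisfies \eqref{eq:learner}.

Next we count measurements. Each weak measurement ends item 1 with probability at least $\Pr[|N(0,1)|\ge1]>1/4$. At most $O(\varepsilon^{-1}\log T)$ batches ever close. Each exact measurement in item 2 leads to the closing of a batch with probability at least $\Pr[N(0,1)\ge1]>1/7$. Let $\Delta_e$ be the expected decrease of $\operatorname{tr}\Sigma$ in the hidden rounds of trial $e$. For small $c_0$,
\[
\sum_e\Delta_e\le4\eta^2T_0+O(\varepsilon^{-1}\log T)=O\big(\sqrt{T_0}\log^2T\big)\le mS/16 .
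\]

Let $\bar y_t\in[-1,1]^m$ be the mean of $h_t(z_t)$ in a hidden round of trial $e$, with $\bot$ counted as $0$. The regret of this round is at least $(\|\theta_e\|_1-\langle\theta_e,\bar y_t\rangle)/(2m\Lambda)$. The vector $\bar y_t$ is a function of what the plan has seen, and the posterior mean of $\theta_e$ has expected squared norm at most $\Delta_e$. So $\E\langle\theta_e,\bar y_t\rangle\le\sqrt{m\Delta_e}$, which averages to at most $m/4$ over the trials. Also $\E\|\theta_e\|_1\ge0.79m$. By Cauchy--Schwarz, discarding $\mathcal E$ lowers the expected numerator by at most $2\,\E[\|\theta_e\|_1\mathbf 1_{\mathcal E}]\le0.2m$. Hence $\Val\ge T_0/(6\Lambda)$, and
\begin{equation}\label{eq:lb3}
\Val\ge c\min\{T,m^2S^2\}/\log^8T .
\end{equation}
If $n_0=0$, then $m^2S^2=O(\log^8T)$, and \eqref{eq:lb3} follows from \eqref{eq:lb1}.

Finally, $d\le2m$, so $\Psi$ is at most a constant times the sum of the minima in \eqref{eq:lb2} and \eqref{eq:lb3}.
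\end{proof}

These learners look at $h_t$ before signaling, as a user does who sees both options on a screen. This is not needed when $R\ge C\sqrt{T\log T}$. A learner that knows $\A$ and is shown $h_t$ only afterwards can run the same plans, with $R/2$, on the conditional mean of $h_t$ given the past. These means are themselves the choices of a randomized decoder. The expected value of $\Reg$ is unchanged, and by Lemma~\ref{lem:azuma} condition \eqref{eq:learner} holds with probability at least $1-1/T$.

\subsection{Comparison with a fixed decoder}

Theorem~\ref{thm:main} shows that, with high probability, co-adaptation outperforms every fixed decoder once $\Gap>C_\gamma\Psi\log^5(T/\delta)$. The right side is known before the interaction begins. For example, take the normalized Hamming loss and $S\ge4$ targets at pairwise distance at least $1/4$. A lottery has loss below $1/8$ for at most one target, so $\Gap\ge T/16$.

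Up to logarithmic factors, regret that is small compared with $T$ is attainable exactly when
\[
T\gg d^2S^2+d\sqrt S\,R .
\]
For fixed $d$, an arbitrary learner can thus convey $\tilde\Theta(\min\{T^2/R^2,\sqrt T\})$ intentions. The first term is the square of the number $T/R$ that one gets by allowing $R$ rounds for each intention. The second term remains even for $R=1$.

For one intention the minimax regret is $\tilde\Theta(\min\{T,\,dR+d^2\})$. If $\B$ is any two-armed bandit algorithm with $R=\tilde O(\sqrt T)$, the pair has regret $\tilde O(d\sqrt T)$ against all of $\Y$. This is the minimax rate for linear bandits in which the algorithm sees the noisy losses itself \cite{dani}.

Without the reference pair, the number of intentions that can be conveyed may be only polylogarithmic.

\begin{proposition}\label{prop:reference}
Let $\Y$ have two elements, let $L_\B$ be the zero-one loss, and let $S\ge C\log^2T$. For every decoder there are intentions and a learner that always satisfies \eqref{eq:learner} such that $\E[\Reg]\ge T/8$.
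\end{proposition}

\begin{proof}
Draw independent uniform targets. In each trial the plan draws a guess that equals the target with probability $3/4$. The number $c_t=|\ell_t(h_t(+1))-\ell_t(h_t(-1))|$ is the same for both targets. Let $\Gamma_t^z=R+\sum_{u\le t:\,z_u=z}c_u$, and let $\kappa$ be a large multiple of $\log T$. The plan signals as if its guess were the target, as long as this keeps the trial's sum of $c_u/\Gamma_u^{z_u}$ at most $1/\kappa$. If it has to stop, it is truthful for the rest of the trial, and we call the trial \emph{exposed}.

Fix $z$. Let $X_e$ be the sum of $c_u$ over the guessing rounds of trial $e$ with signal $z$, and let $\chi_e$ indicate a wrong guess. The regret against $-z$ at time $t$ is $R-\Gamma_t^z+2\sum_e\chi_eX_e$, with the sum stopped at $t$. Given the earlier trials, $\chi_e$ is independent of $X_e$ and of exposure. Also $\sum_eX_e\le\Gamma_t^z$ and $X_e\le\Gamma_t^z/\kappa$. Apply Lemma~\ref{lem:azuma} with $x=2^{j-4}$ and $v=4^j/\kappa$ on dyadic intervals, as in Step 2. With probability at least $1-1/T$, the sum of $(\chi_e-1/4)X_e$ over completed trials never exceeds $\Gamma^z_t/8$, for either $z$. Then $2\sum_e\chi_eX_e\le(3/4+2/\kappa)\Gamma_t^z$, and \eqref{eq:learner} holds.

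An exposed trial with a correct guess raises $\log\Gamma^{+1}+\log\Gamma^{-1}$ by at least $1/\kappa$. So the expected number of exposed trials is at most $3\kappa\log(1+T)$. In any other trial the outputs depend on the target only through the guess, and the expected loss is at least $n/4$. Thus $\E[\Reg]\ge\frac n4(S-3\kappa\log(1+T))-1\ge T/8$.
\end{proof}

\section{Conclusion}

We determined, up to logarithmic factors, how well a decoder can assist a learner when it sees only a binary signal and knows only a bound on the learner's external regret. For a single intention and $R\ge d$, the pair competes with the whole output space at about $d$ times the learner's regret against two constant signals. For many intentions there is a sharp limit on how many can be conveyed. Our decoder needs to know $R$, the trial boundaries and a reference pair, and we have not optimized its large constants. We leave open the rates for unannounced changes of intention and the gain from having more than two signals.

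\end{document}
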